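\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{The Reach of Adaptivity in SGD: Self-Tuning Step Sizes on Deep Networks without Global Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

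\begin{document}
\maketitle

\begin{abstract}
AdaGrad-Norm is known to converge without tuning on globally smooth non-convex objectives, but the losses of deep networks are not globally smooth. We prove that the unmodified algorithm, with any step size and initialization, is stable on every objective that is definable in an o-minimal structure, is polynomially coercive, and has polynomially growing gradients. This covers networks with weight decay built from ReLU, GELU, attention, normalization layers and the cross-entropy loss. For smooth networks, the expected average squared gradient after $T$ steps is at most $\mathrm{poly}/\sqrt{T}$. Here $\mathrm{poly}$ is a polynomial in the magnitudes of the data and the hyperparameters, and one polynomial serves all data sets of a given size. For non-smooth networks trained by backpropagation, the iterates are almost surely bounded and all their limit points are critical. The main tool is a geometric theorem: every such objective is dissipative on large shells with respect to a perturbation of the squared norm that has bounded Hessian. The scalar step size is essential, since coordinate-wise AdaGrad can diverge under the same hypotheses, in two dimensions and without noise.
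\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) minimizes a function $F$ through the update $w_{t+1}=w_t-\eta_tg_t$, where $g_t$ is a stochastic gradient at $w_t$. AdaGrad-Norm \cite{SM10,WWB19}, the scalar form of AdaGrad \cite{DHS11}, computes the step size from the observed gradients:
\begin{equation}\tag{AG-Norm}\label{eq:alg}
\eta_t=\frac{\eta}{b_t},\qquad b_t^2=b_0^2+\sum_{s\le t}|g_s|^2 .
\end{equation}
Faw et al.\ \cite{FTC22} proved that, for all $\eta,b_0>0$, it drives the squared gradient norm to zero at the rate $\widetilde O(1/\sqrt T)$. They allow unbounded gradients and affine variance,
\begin{equation}\label{eq:affine}
\E|g-\nabla F(w)|^2\le\sigma_0^2+\sigma_1^2|\nabla F(w)|^2,
\end{equation}
and they require $\nabla F$ to be globally Lipschitz.

Multilayer networks are among their motivating examples, yet the last requirement fails for the smallest of them. Take $F(x,y)=(xy-1)^2+\frac\lambda2(x^2+y^2)$. At the point $(x,1/x)$ the Hessian has order $x^2$ and the gradient has order $x$. So $F$ is not $L$-smooth, and it is not even $(L_0,L_1)$-smooth. Theories that do cover networks usually assume that the iterates stay bounded, or take a step size that is small in terms of the objective and the initialization. Some safeguard is needed, because SGD with steps $\eta/\sqrt t$ diverges on $F(w)=w^4$ from every large initial point.

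We ask whether the normalization in \eqref{eq:alg} is already such a safeguard. Does the algorithm converge on actual network losses, with no tuning, no projection and no assumption on its trajectory?

\subsection{Contributions, Key Challenges and the Main Insights}

The answer is yes, provided the loss has weight decay. We replace global smoothness by \emph{tameness}, meaning definability in an o-minimal structure. This is a property of the formula for $F$, and it can be read off from the architecture. Theorem~\ref{thm:main} bounds the entire trajectory. It gives the rate $O(1/\sqrt T)$ in expectation for smooth losses, with no logarithmic factor, and almost sure convergence to the critical set for non-smooth ones. The bounds are polynomial in the magnitudes of the data and the hyperparameters, however degenerate the data may be. Theorem~\ref{thm:limits} shows that the conclusion fails without tameness, without coercivity, or with coordinate-wise step sizes.

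The degree of our polynomial depends on the architecture and the sample size, and we do not estimate it. Our theorem therefore does not replace the explicit, dimension-free bounds that hold for globally smooth functions.

\paragraph{Main Challenge 1: The objective does not control the iterates.} While the step size exceeds the inverse of the local curvature, the descent lemma says nothing. A step can pass over a thin, high cliff of $F$ that no gradient sample detects.

\textit{Key Insight 1: Use a perturbed squared norm.} On a large shell we construct a function $V\approx|w|^2/2$ with $\ip{\nabla V}{\nabla F}>0$. Its Hessian is bounded by a constant, however large the curvature of $F$ is (Theorem~\ref{thm:barrier}). Crossing a shell of radius $R$ against this drift takes squared step lengths that sum to a power of $R$. AdaGrad-Norm can spend only $O(\log R)$ before its steps become small.

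\paragraph{Main Challenge 2: Valleys at every scale.} The field $\nabla V$ must follow every narrow valley and cliff of $F$ very accurately. Lipschitz stratifications produce Lipschitz vector fields of this kind, but those fields need not be gradients. Moreover, such stratifications can fail to exist once the exponential function is present \cite{NV16}, as it is in softmax and $\tanh$.

\textit{Key Insight 2: Control bounded functions.} Along a definable curve going to infinity, a bounded definable function changes at the rate $o(1/(r\log r))$. We show that slow motion in this sense can be lifted along definable projections (Lemma~\ref{lem:lift}). We then correct $|w|^2/2$ one stratum at a time, with errors that do not grow when the initial quadratic is scaled up. The bounded function that we finally control is $\log F/\log|w|$.

\medskip
\noindent\textbf{Related Work.}
Ward et al.\ \cite{WWB19} analyzed AdaGrad-Norm under bounded gradients. After \cite{FTC22}, sharper bounds under global smoothness appeared in \cite{WZMC23,AK23}. Jin et al.\ \cite{JWW24} proved stability for globally smooth coercive objectives under further conditions, and Liu \cite{Liu26} treated heavy-tailed noise. The non-convex $(L_0,L_1)$-smooth analyses \cite{FRCS23,WZMC23} need $\eta$ to be small in terms of $L_1$, and \cite{WZMC23} shows that this restriction is necessary in that class. Besan\c con and Le \cite{BL26} allow every $\eta$ under generalized smoothness for convex objectives.

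For tame objectives, Davis et al.\ \cite{DDKL20} and Bolte and Pauwels \cite{BP21} proved convergence of SGD to the critical set, assuming bounded iterates. Josz and Lai \cite{JL23} and Xiao et al.\ \cite{XHT23} removed this assumption for coercive functions when the step sizes are sufficiently small. Lai and Song \cite{LS25} bounded the diameter of subgradient sequences within a bounded set, using Lipschitz stratifications in polynomially bounded structures. Drusvyatskiy and Larsson \cite{DL15} constructed $C^1$ functions whose gradients are tangent to given strata. Our construction also proceeds stratum by stratum, but it must control the Hessian uniformly.

\section{Preliminaries}

We fix an o-minimal structure on the real field that contains $\exp$, and call its sets and maps \emph{definable} \cite{vdD98,DM96}. Every o-minimal structure on the real field can be enlarged to one that contains $\exp$ and $\mathrm{erf}$ \cite{Spe99}. Semialgebraic maps are definable, and definability is preserved by composition.

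A \emph{conservative field} for a locally Lipschitz $F:\R^d\to\R$ is a locally bounded set-valued map $\cD$ with closed graph and non-empty values that obeys the chain rule. That is, along every absolutely continuous curve, $\frac{d}{dt}F(x(t))=\ip{v}{\dot x(t)}$ for almost every $t$ and all $v\in\cD(x(t))$. We take the values of $\cD$ to be convex, and call $w$ \emph{critical} if $0\in\cD(w)$. For $C^1$ functions we take $\cD=\{\nabla F\}$.

We use two results of \cite[Section~4]{BP21} on definable $F$ and $\cD$. First, $F$ has finitely many critical values. Second, $\R^d$ has a finite partition into definable $C^1$ manifolds $S$ on which $F$ is $C^1$ and
\begin{equation}\label{eq:proj}
\ip vq=D(F|_S)(w)\,q\qquad\text{for all }w\in S,\ q\in T_wS,\ v\in\cD(w).
\end{equation}

Fix exponents $a\in(0,1]$ and $k\ge1$. A number $P\ge2$, the \emph{size} of the run, bounds all other magnitudes. In particular we require $\eta,\,1/\eta,\,b_0,\,1/b_0,\,|w_1|\le P$. We write $\E_t$ for expectation given the history before $g_t$ is drawn.

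\begin{assumption}[Tameness]\label{as:tame}
The pair $(F,\cD)$ belongs to a fixed family $(F_\omega,\cD_\omega)_{\omega\in\Omega}$ of locally Lipschitz functions with conservative fields, jointly definable in $(\omega,w)$.
\end{assumption}

\begin{assumption}[Polynomial growth]\label{as:growth}
We have $F(0)\le P$. For all $w$ and all $v\in\cD(w)$,
\[
F(w)\ge |w|^a/P-P\qquad\text{and}\qquad |v|\le P(1+|w|)^k .
\]
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
The mean $v_t=\E_tg_t$ lies in $\cD(w_t)$, and $s_t=(\E_t|g_t|^2)^{1/2}$ satisfies
\[
s_t\le P(1+|w_t|)^k\qquad\text{and}\qquad s_t\le P\big(\E_t|g_t|+(1+|w_t|)^{a-1}\big).
\]
\end{assumption}

For $a=1$ and suitable $P$, the last inequality follows from affine variance \eqref{eq:affine}, since $|v_t|\le\E_t|g_t|$. It also holds whenever $g_t$ has finitely many outcomes, each of probability at least $P^{-2}$. In that case the variance may be far larger than \eqref{eq:affine} allows.

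\begin{remark}[Networks satisfy the assumptions]\label{rem:nets}
\normalfont
Consider a non-negative loss composed from polynomial maps, ReLU, maxima, $\tanh$, sigmoid, softplus, GELU, softmax, log-sum-exp, and normalizations $x\mapsto x/\sqrt{\eps_0+|x|^2}$ with fixed $\eps_0>0$. Average it over a fixed finite distribution of mini-batches and dropout masks, and add $\frac\lambda2|w|^2$. Let $\omega$ consist of $\lambda$ and the data.

Backpropagation returns an element of a definable conservative field, built from products of the Clarke Jacobians of the primitives \cite[Section~5]{BP21}. Let $\cD$ be the average of the convex hulls of these fields over the batches and masks. Each primitive is definable, and its values and Clarke Jacobian grow polynomially. Hence all three assumptions hold with $a=1$, and with $P$ polynomial in $\lambda$, $1/\lambda$ and the norm of the data. We also have $|g_t|\le P(1+|w_t|)^k$. If ReLU and maxima are not used, the Hessian grows polynomially too.
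\end{remark}

As in \cite{FTC22}, we rely on the control that \eqref{eq:alg} has over its step lengths. With $X_t=|g_t|^2/b_t^2\in[0,1]$,
\begin{equation}\label{eq:steps}
|w_{t+1}-w_t|^2=\eta^2X_t\qquad\text{and}\qquad\sum_{s\le t}X_s\le2\log(b_t/b_0).
\end{equation}
Following \cite{WWB19,FTC22}, we also use a decorrelated step size. Ours is $\tilde\eta_t=\eta/\tilde b_t$, where $\tilde b_t^2=b_{t-1}^2+s_t^2$.

\section{Motivating the Proof}

At radius $R$, the gradients and the noise are at most polynomial in $R$. Once $b_t$ exceeds a large power of $R$, the drift dominates the noise there. The danger is that the iterates travel far before this happens. By \eqref{eq:steps}, they would have to do so with $\sum_t|w_{t+1}-w_t|^2=O(\eta^2\log R)$.

\paragraph{The convex case.} For convex $F$ with minimizer $w^*$ and exact gradients, we have $\ip{w-w^*}{\nabla F(w)}\ge0$. Therefore
\[
|w_{T+1}-w^*|^2\le|w_1-w^*|^2+\sum_{t\le T}|w_{t+1}-w_t|^2 ,
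\]
and a logarithmic budget is far too small for an escape. This argument uses only that $|w-w^*|^2$ has bounded Hessian and that its gradient is aligned with $\nabla F$.

\paragraph{The non-convex case.} Picture a circular valley that descends all the way around and regains its height at a thin cliff. An iterate that steps over the cliff can circle many times at almost no cost in squared step length. If each circuit moves it slightly outward, it escapes. Such circuits are the mechanism behind Theorem~\ref{thm:limits}(a,b). We must show that, for a scalar step size, tameness and coercivity exclude them at all scales at once. We do this by constructing a substitute for $|w-w^*|^2$.

\section{Main Results}

\begin{theorem}\label{thm:main}
There is an exponent $m$, depending only on the family and on $a$ and $k$, such that every run of \eqref{eq:alg} of size $P$ under Assumptions~\ref{as:tame}--\ref{as:noise} has the following properties.
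\begin{enumerate}
\item[(a)] For all $\rho\ge P$,\quad $\Pr\big[\sup_{t\ge1}|w_t|>\rho^m\big]\le e^{-\rho}$.
\item[(b)] Suppose that $\cD=\{\nabla F\}$ and that $\nabla F$ is $P(1+r)^k$-Lipschitz on $\{|w|\le r\}$ for every $r$. Then, for all $T\ge1$,
\[
\E\Big[\frac1T\sum_{t\le T}|\nabla F(w_t)|^2\Big]\le\frac{P^m}{\sqrt T}.
\]
Under \eqref{eq:affine}, the left side is also at most $P^m\big(\sigma_0/\sqrt T+(1+\sigma_1^2)/T\big)$.
\item[(c)] Suppose that $|g_t|\le P(1+|w_t|)^k$ for all $t$. Then, almost surely, $F(w_t)$ converges and every limit point of $(w_t)$ is critical.
\end{enumerate}
\end{theorem}

By Remark~\ref{rem:nets}, this gives a guarantee for networks with no hypothesis on the trajectory.

\begin{corollary}
Fix an architecture, a sample size and a sampling scheme as in Remark~\ref{rem:nets}. There is an $m$ such that (a) and the conclusion of (c) hold for every data set, all $\lambda,\eta,b_0>0$ and every $w_1$, with
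\[
P=2+|\mathrm{data}|+|w_1|+\lambda+\lambda^{-1}+\eta+\eta^{-1}+b_0+b_0^{-1}.
\]
If the primitives are smooth, the conclusion of (b) holds as well.
\end{corollary}

\subsection{Building a Barrier via Tame Geometry}

In the rest of this section, constants depend only on the family and on $a$ and $k$.

\begin{theorem}[Barriers]\label{thm:barrier}
There are constants $C$ and $m_0$ such that the following holds under Assumptions~\ref{as:tame} and~\ref{as:growth}. Every interval $[\rho,\rho^{m_0}]$ with $\rho\ge P$ contains a radius $R$ for which some $V\in C^\infty(\R^d)$ satisfies
\[
\Big|V(w)-\frac{|w|^2}2\Big|\le\frac{R^2}{100},\qquad|\nabla V(w)-w|\le\frac R{100},\qquad\|\nabla^2V(w)\|\le C,\qquad\ip{\nabla V(w)}v\ge\frac a4F(w)
\]
whenever $R/4\le|w|\le4R$ and $v\in\cD(w)$. For a fixed $F$, every sufficiently large $R$ has this property.
\end{theorem}

We call such an $R$ a \emph{barrier radius}. The proof is in Appendices~\ref{app:tame} and~\ref{app:barrier}.

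\paragraph{Key Idea: Scale up, then correct.} Write $F=|w|^{h(w)}$, so that $h$ is bounded and $h\ge a/2$ far from the origin. We start from $\Lambda|w|^2/2$ with $\Lambda=K\log R$. We correct it until $h$ changes at rate $O(1)$ along its gradient, with a constant that does not depend on $K$. Along that gradient, $\log F=h\log|w|$ then changes at rate at least $\frac a2K\log R-O(\log R)$. This is positive for large $K$.

\subsection{Keeping the Iterates inside the Barrier}

\begin{lemma}\label{lem:cross}
There are constants $C$ and $m_1$ such that, for every barrier radius $R\ge P^{m_1}$,
\[
\Pr\Big[\sup_t|w_t|\ge4R\Big]\le3\exp\Big(-\frac{R}{CP^3}\Big).
\]
\end{lemma}

\paragraph{Key Idea: Split the run according to $b_t$.} Assumption~\ref{as:noise} bounds the bias caused by the correlation of $\eta_t$ with $g_t$ by a multiple of $\E_tX_t$. While $b_t$ is polynomial in $R$, the total bias is therefore logarithmic by \eqref{eq:steps}. Afterwards, the inward drift dominates. Appendix~\ref{app:conv} uses one supermartingale for each stage.

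\subsection{Wrapping up}

Theorem~\ref{thm:barrier} and Lemma~\ref{lem:cross} give Theorem~\ref{thm:main}(a). For fixed $F$ and $P$, they also show that $\sup_t|w_t|$ has an exponential tail. Parts (b) and (c) are derived from (a) in Appendix~\ref{app:conv}.

Faw et al.\ \cite{FTC22} remark that their analysis carries over to coordinate-wise AdaGrad. Ours cannot, as the first of the following examples shows. They are constructed in Appendix~\ref{app:limits}.

\begin{theorem}\label{thm:limits}
In each case below, there are a $C^2$ function $F$ with polynomially growing gradient and Hessian, and values of $\eta$, $b_0$ and $w_1$, for which the stated failure occurs with exact gradients.
\begin{enumerate}
\item[(a)] $F:\R^2\to\R$ is semialgebraic and $F(w)\ge c|w|^4-C$, but coordinate-wise AdaGrad has $|w_t|\to\infty$ and $|\nabla F(w_t)|\to\infty$.
\item[(b)] $F:\R^3\to\R$ is definable in some o-minimal structure and bounded below, but \eqref{eq:alg} has $|\nabla F(w_t)|\ge1/5$ for all $t$.
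\item[(c)] $F:\R\to\R$ satisfies $F(w)=w^2+O(1)$, but \eqref{eq:alg} has $F'(w_t)=-1$ for all $t$.
\end{enumerate}
\end{theorem}

\section{Conclusion}

On tame, polynomially coercive objectives of polynomial growth, AdaGrad-Norm needs neither tuning nor global smoothness. This class contains standard networks with weight decay, and on it the scalar step size is stable where coordinate-wise step sizes can diverge. It remains open how the exponent $m$ grows with the architecture and the sample size.

\appendix

\section{Preliminaries on Tame Geometry}\label{app:tame}

We use four standard facts \cite{vdD98,DM96}.
\begin{itemize}
\item[(T1)] A definable set has a finite partition into $C^r$ cells that is compatible with any given finite list of definable subsets, and on which any given finite list of definable maps is $C^r$. Each cell is definably diffeomorphic to an open subset of some $\R^p$.
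\item[(T2)] A definable family of non-empty sets has a definable selection.
\item[(T3)] If $M$ is definable and non-empty, then $\dim(\overline M\setminus M)<\dim M$.
\item[(T4)] In a definable family of functions of one variable, each member is $C^1$ and monotone between boundedly many break points. If the family is uniformly bounded, then so is $\int|h'|$ over its members $h$.
\end{itemize}

In Appendices~\ref{app:tame} and~\ref{app:barrier}, every definable object may depend definably on $\omega$, which we suppress. \emph{Bounded} means bounded uniformly in $\omega$, and constants (in $c$, $C$, $\lesssim$, $\asymp$ and $O$) never depend on $\omega$. Facts (T1)--(T4) hold with parameters. After splitting $\Omega$ into finitely many parts, we may assume that the number and dimensions of the cells in any given decomposition do not depend on $\omega$. We write $B(x,\ell)$ for a closed ball.

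The first lemma is a simple form of an estimate that goes back to Gromov; see \cite{KP97}.

\begin{lemma}\label{lem:deriv}
Let $O\subset\R^p$ be open and definable, with $p\ge1$. Let finitely many definable maps on $O$ and finitely many definable subsets of $O$ be given. There is a non-empty closed definable $W_0\supset\partial O$ with $\dim W_0<p$ such that the following holds. For $u\in O\setminus W_0$, let $B$ be the open ball about $u$ of radius $r=\dist(u,W_0)$. Then each given subset contains $B$ or misses it. Each given map $h$ is $C^2$ on $B$, and $|Dh(u)|\lesssim\sup_B|h|/r$.
\end{lemma}

\begin{proof}
We may assume that the maps are scalar. By (T1), choose $W_0$ so that on each component of $O\setminus W_0$ membership in the subsets is constant, the maps are $C^2$, and every $\partial_ih$ and $\partial_i^2h$ has constant sign. Then $|\partial_ih|$ is monotone on the $i$th axis of $B$. On one half of that axis it is at least $|\partial_ih(u)|$. Integrating gives $r|\partial_ih(u)|\le2\sup_B|h|$.
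\end{proof}

\subsection{Lifting Slow Motions}

\begin{definition}[Gauges]
A \emph{gauge} $\fg$ on a definable set $X$ consists of a finite partition of $X$ into definable $C^1$ manifolds, called \emph{pieces}, and a bounded definable map $h:X\to\R^N$ that is $C^1$ on each piece. If $x$ lies in the piece $S$, we put $\fg_x(q)=|D(h|_S)(x)q|$ for $q\in T_xS$, and $\fg_x(q)=\infty$ for all other $q$.
\end{definition}

We say that $\fg$ \emph{controls} a bounded map $f$ if $f$ is $C^1$ on the pieces and $|Df\,q|\le\fg_x(q)$ for all $q$ tangent to them. It controls a gauge $\fh$ on the target of a definable map $f$ if, in the same sense, $\fh_{f(x)}(Df\,q)\le\fg_x(q)$. Any finite list of such maps and gauges is controlled by a single gauge: refine the partitions by (T1) and concatenate the bounded maps.

\begin{lemma}[Lifting]\label{lem:lift}
Let $X\subset Y\times\R^n$ be definable, and let $\fg$ be a gauge on $X$. There is a gauge $\fg'$ on $Y$ such that, for every $(y,z)\in X$ and every $\dot y$, some $\dot z$ satisfies $\fg_{(y,z)}(\dot y,\dot z)\le\fg'_y(\dot y)$.
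\end{lemma}

\begin{proof}
We may assume that $Y$ is the projection of $X$. Put
\[
n_{y,z}(\dot y)=\min_{\dot z}\fg_{(y,z)}(\dot y,\dot z),\qquad n_y=\sup_{z:(y,z)\in X}n_{y,z}.
\]
These are seminorms with values in $[0,\infty]$, and we need a gauge with $\fg'_y\ge n_y$. We induct on $p=\dim Y$, the case $p=0$ being trivial. Subsets of smaller dimension are handled by the induction hypothesis. So we may assume that $Y$ is open in $\R^p$, and we may discard subsets of smaller dimension.

Let $h$ be the map of $\fg$, and let $z(y)$ be any definable section of $X$. Off a set of smaller dimension, $y\mapsto(y,z(y))$ is $C^1$ and stays locally in one piece. There,
\begin{equation}\label{eq:section}
n_{y,z(y)}(\dot y)\le\big|D[h(y,z(y))]\,\dot y\big|.
\end{equation}

Suppose that $n_y(e_i)=\infty$ for all $y$ in a box, where $e_i$ is a coordinate vector. Choose sections $z_t$, definably in $t>0$, with $n_{y,z_t(y)}(e_i)\ge t$. By \eqref{eq:section}, the integral of $|\partial_i[h(y,z_t(y))]|$ over the box tends to infinity with $t$. This contradicts (T4). We may therefore assume that every $n_y$ is finite.

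Consider the linear forms that are dominated in absolute value by at least one $n_{y,z}$. They form a bounded set, and their supremum is $n_y$. Choose among them a basis of their span whose determinant is at least half the largest possible, as in Auerbach's lemma. By Cramer's rule, every form in the set has coefficients of size at most $2$ in this basis. Hence there are $z_1,\dots,z_p$ in the fiber with $n_y\le2\sum_in_{y,z_i}$. By (T2) they can be chosen definably in $y$. By \eqref{eq:section}, the bounded map $2\sqrt p\,\big(h(y,z_i(y))\big)_{i\le p}$ defines the required gauge.
\end{proof}

Given a gauge on $\R^d$, we measure a vector $e$ at $w$ with tolerance $\ell>0$ by the seminorm
\[
[e]_{w,\ell}=\inf_q\big\{\fg_w(q)+|e-q|/\ell\big\}.
\]
Let $\cA$ be the space of fields $\alpha(w)=e+\beta w$ with $e\in\R^d$ and $\beta\in\R$. We call $\beta$ the \emph{rate} of $\alpha$, and write $J_x(w)=w-x$. For $B=B(x,\ell)$, put $\|\alpha\|_B=\sup_{w\in B}[\alpha(w)]_{w,\ell}$. Three properties are immediate:
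\begin{itemize}
\item[(N1)] $[e]_{w,\ell}\le|e|/\ell$.
\item[(N2)] $[e]_{w,\ell'}\le\max\{1,\ell/\ell'\}\,[e]_{w,\ell}$.
\item[(N3)] If a manifold $M$ is a union of pieces and $N_w$ is the orthogonal projection onto its normal space at $w\in M$, then $|N_we|\le\ell\,[e]_{w,\ell}$.
\end{itemize}

\subsection{Passing to a Finer Scale}

A \emph{sheet} of dimension $p$, where $1\le p<d$, is, up to a permutation of coordinates, the graph of a definable $C^2$ map $f:O\to\R^{d-p}$. Here $O\subset\R^p$ is open and all first partial derivatives of $f$ lie in $[-1,1]$. Every definable set of dimension $p$ is a finite union of such sheets and a set of smaller dimension. To see this, split its $p$-dimensional cells according to which $p\times p$ minor of a tangent basis is largest, and apply (T1) in the corresponding order of coordinates. For a sheet $M$, define the bounded function
\[
h_M(w)=\frac{\log\dist(w,M)}{\log|w|}\quad\text{if }|w|>2\text{ and }|w|^{-k-3}<\dist(w,M)<|w|,
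\]
with $h_M(w)=0$ otherwise.

\begin{lemma}\label{lem:zoom}
Let $M$ be a sheet of dimension $p$. Let $\fg$ be a gauge on $\R^d$ that controls $h_M$ and has $M$ as a union of pieces. There are a gauge $\fg'\ge\fg$ on $\R^d$, with seminorms $\|\cdot\|'$, and a closed definable set $W$ with $\overline M\setminus M\subset W\subset\overline M$ and $\dim W<p$, such that the following hold for $x\in M$ and $0<\ell\le D\le\dist(x,W)$.
\begin{enumerate}
\item[(i)] If $x'\in M$ and $|x'-x|\le cD$, then $\|N_{x'}-N_x\|\lesssim|x'-x|/D$ and $|N_x(x'-x)|\lesssim|x'-x|^2/D$.
\item[(ii)] For $v\in T_xM$, there is a $\theta$ with $|\theta|\lesssim|v|/\sqrt{\ell D}$ and $\|v+\theta J_x\|_{B(x,\ell)}\lesssim|v|/D$.
\item[(iii)] Let $\alpha\in\cA$ have $\|\alpha\|'_{B(x,D)}\le1$, and put $\nu=N_x\alpha(x)$. Then $|\nu|\le D$, and there is a $\theta$ with $|\theta|\lesssim\sqrt{D/\ell}$ and $\|\alpha-\nu+\theta J_x\|_{B(x,\ell)}\lesssim1$.
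\item[(iv)] Let $|x|\ge C$ and $|x|^{-k-2}\le\ell\le c\min\{D,|x|\}$. If $\|\alpha\|_{B(x,\ell)}\le1$, then the rate of $\alpha$ is $O(\log|x|+|\alpha(x)|/|x|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Moving balls.} On $\{(x,\ell,w):\ell>0,\ |w-x|\le\ell\}$, take a gauge that controls $\fg$ at $w$ and the bounded map $z=(w-x)/\ell$. Tangent vectors to its pieces satisfy $\dot w=\dot x+\dot\ell z+\ell\dot z$. Lemma~\ref{lem:lift} thus gives a gauge $\fh$ on $\R^d\times(0,\infty)$ with
\begin{equation}\label{eq:balls}
\|\dot x+(\dot\ell/\ell)J_x\|_{B(x,\ell)}\le2\,\fh_{(x,\ell)}(\dot x,\dot\ell).
\end{equation}

\emph{Choice of $W$.} Call $\delta>0$ \emph{admissible} at $x\in M$ if, for every $\ell\in(0,\delta]$ and every unit $v\in T_xM$, some $\dot\ell$ satisfies
\begin{equation}\label{eq:adm}
\fh_{(x,\ell)}(v,\dot\ell)\le1/\delta\qquad\text{and}\qquad|\dot\ell|\le3\sqrt{\ell/\delta}.
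\end{equation}
Any positive number below an admissible one is admissible. Let $\delta^*(x)\in[0,\infty]$ be the supremum of the admissible values.

Apply Lemma~\ref{lem:lift} to $M\times(0,1]$, with a gauge controlling $\fh$ and $\sqrt\ell$. Let $x$ lie in a $p$-dimensional piece of the resulting gauge on $M$. Then there is a finite $L=L(x)\ge1$ such that all unit $v\in T_xM$ and all $\ell\le1$ admit $\dot\ell$ with $\fh(v,\dot\ell)\le L$ and $|\dot\ell|\le2L\sqrt\ell$. So $L^{-2}$ is admissible at $x$, and $\dim\{\delta^*=0\}<p$.

Where $0<\delta^*<\infty$, put $\delta=2\delta^*$. Choose definably a value $\ell(x)\le\delta(x)$ at which \eqref{eq:adm} has no solution for some unit $v$, and put $s=\sqrt{\ell/\delta}\le1$. Let $h$ be the map of $\fh$. Regard $\delta$, $s$ and $h(x,\ell(x))$ as functions of $u$, where $x=(u,f(u))$, and extend them by zero. Apply Lemma~\ref{lem:deriv} to these three maps and to $Df$. As subsets, take $\{\delta^*=0\}$, $\{\delta^*=\infty\}$, $\{|\nabla\delta|>1\}$, and the preimages of the pieces of $\fh$ under $u\mapsto(x,\ell(x))$.

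Let $W$ be $\overline M$ minus the graph of $f$ over $O\setminus W_0$. It is closed, and $\dim W<p$ by (T3). Put $r=\dist(u,W_0)$. Following the graph over a shortest segment from $u$ to $W_0$ shows that $\dist(x,W)\lesssim r$.

\emph{Proof of (i).} Lemma~\ref{lem:deriv} gives $|D^2f|\lesssim1/r$ on $B(u,r/2)$, and both estimates follow.

\emph{Proof of (ii).} We claim that $\delta^*(x)\gtrsim r$. This is clear if $\delta^*(x)=\infty$, and $\delta^*(x)=0$ forces $r=0$. In the remaining case, suppose that $r>C_1\delta(u)$ for a large constant $C_1$. Since $\delta>0$, the function $u'\mapsto\delta(u')+|u'-u|$ attains its minimum over $B(u,\delta(u))$ at an interior point. There $|\nabla\delta|\le1$, and so $|\nabla\delta(u)|\le1$ by the choice of $W_0$. For a unit $v\in T_xM$, let $\dot\ell$ be the derivative of $\ell=s^2\delta$ along $v$. Lemma~\ref{lem:deriv} gives
\[
|\dot\ell|\le s^2+Cs\delta/r\le3s,\qquad\fh_{(x,\ell(x))}(v,\dot\ell)\le C/r\le1/\delta .
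\]
This contradicts the choice of $\ell(x)$ and proves the claim.

Thus $cD$ is admissible at $x$. If $\ell\le cD$, then \eqref{eq:balls} and \eqref{eq:adm} give (ii). If $\ell>cD$, take $\theta=0$ and use (N1).

\emph{Proof of (iii).} On $\{(w,x,D,\ell):x\in M,\ 0<\ell\le D=|w-x|\}$, take a gauge that controls $\fh$ at $(x,\ell)$ and the bounded maps $z=(w-x)/D$ and $s=\sqrt{\ell/D}$. Lemma~\ref{lem:lift} gives a gauge $\fg'$ in the variable $w$. We enlarge it so that $\fg'\ge\fg$.

The bound $|\nu|\le D$ is (N3). Let $\beta$ be the rate of $\alpha$. Take a unit normal $z$ at $x$, put $w=x+Dz$, and choose $q$ with $\fg'_w(q)\le2$ and $|\alpha(w)-q|\le2D$. Lifting $q$ gives $(\dot x,\dot D,\dot\ell)$ with $\dot x\in T_xM$, for which $|\dot z|$, $|\dot s|$ and $\fh(\dot x,\dot\ell)$ are at most $2$. Since $q=\dot x+\dot Dz+D\dot z$,
\[
\alpha(x)+\beta Dz=\dot x+\dot Dz+O(D).
\]
The normal component gives $\dot D/D=\beta+O(1)$. The tangential component shows that the tangent vector $v=\alpha(x)-\nu-\dot x$ has length $O(D)$. Next, $\dot s=\frac s2(\dot\ell/\ell-\dot D/D)$, so $\theta_1=\dot\ell/\ell-\beta$ is $O(\sqrt{D/\ell})$. Let $\theta_2=O(\sqrt{D/\ell})$ be given by (ii) for $v$. Then
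\[
\alpha-\nu+(\theta_1+\theta_2)J_x=\big(\dot x+(\dot\ell/\ell)J_x\big)+(v+\theta_2J_x).
\]
Both terms have seminorm $O(1)$ on $B(x,\ell)$, by \eqref{eq:balls} and (ii).

\emph{Proof of (iv).} Let $w=x+\ell z$ with $z$ a unit normal. By (i), $x$ is the unique nearest point of $\overline M$ to $w$. So $\dist(\cdot,M)$ is differentiable at $w$, with gradient $z$. Choose $q$ with $\fg_w(q)\le2$ and $|q-\alpha(w)|\le2\ell$. Since $\fg$ controls $h_M$,
\[
|\ip zq|/\ell\le2\log|w|+(k+3)|q|/|w|.
\]
If $\beta$ is the rate of $\alpha$, then $\ip zq=\beta\ell+O(\ell)$ by (N3) at $x$, and $|q|\le|\alpha(x)|+(|\beta|+2)\ell$. As $\ell\le c|x|$, the term in $|\beta|$ on the right can be absorbed on the left.
\end{proof}

\section{Building the Barrier}\label{app:barrier}

Let $K\ge1$ and $R\ge2$. For $\lambda\ge2$ and a closed set $Z\ni0$, put
\[
\Lambda=K\log R,\quad\eps=R^{-k-1},\quad S_\lambda=\{R/\lambda\le|w|\le\lambda R\},\quad D_Z(w)=\max\{\dist(w,Z),\eps\}.
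\]
\emph{In this appendix, the constants in $c$, $C$, $\lesssim$, $\asymp$ and $O$ do not depend on $K$ or $R$.}

We say that a statement holds for \emph{most} $R$ if, for each $\omega$, the radii where it fails lie in a bounded set whose measure under $dR/(R\log R)$ is at most a number independent of $\omega$. This number may depend on $K$. The interval $[\rho,\rho^m]$ has measure $\log m$. So, for a suitable $m$, every such interval with $\rho\ge2$ contains a radius where the statement holds.

\begin{definition}
A function $V\in C^\infty(\R^d)$ is \emph{$(Z,\fg,\lambda,C)$-adapted} if the following hold at every $x\in S_\lambda$.
\begin{enumerate}
\item[(V1)] $|V(x)-\Lambda|x|^2/2|\le CR^2$, $\ |\nabla V(x)-\Lambda x|\le CR$ and $\ \|\nabla^2V(x)\|\le C\Lambda$.
\item[(V2)] $[\nabla V(x)]_{x,D_Z(x)}\le C$.
\item[(V3)] Some $\alpha_x\in\cA$ has $\alpha_x(x)=\nabla V(x)$ and $[\nabla V(w)-\alpha_x(w)]_{w,|w-x|}\le C$ whenever $0<|w-x|\le D_Z(x)/C$.
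\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:adapted}
Let $Z\ni0$ be closed and definable with $\dim Z<d$, let $\fg$ be a gauge on $\R^d$, and let $\lambda\ge2$. There is a $C$ such that, for every $K\ge1$ and most $R$, a $(Z,\fg,\lambda,C)$-adapted function exists.
\end{proposition}

\begin{proof}
If $p=\dim Z\ge1$, then $Z$ is the union of the closures of finitely many $p$-dimensional sheets and a closed set of smaller dimension that contains $0$. We induct on $p$, and for fixed $p$ on the number of sheets. We prove the claim for all $\fg$ and $\lambda$ at once. We may always assume that $R$ exceeds any given constant.

\paragraph{Step 1: Finite $Z$.} Take $V=\Lambda|w|^2/2$, so that (V1) and (V3) are trivial. Put $n(r)=\sup_{|w|=r}[w]_{w,r}\le1$. Choose definably a point $\gamma(r)$ of norm $r$ with $[\gamma(r)]_{\gamma(r),r}\ge n(r)/2$. For all but finitely many $r$, the curve $\gamma$ is $C^1$ and stays locally in one piece. Let $h$ be the map of $\fg$. Testing with $q=r\gamma'(r)$ gives
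\[
n(r)/2\le r|(h\circ\gamma)'(r)|+r|(\gamma(r)/r)'|.
\]
By (T4), $\int n(r)\,dr/r\lesssim1$. Hence the set $\{r\ge2:n(r)\log r>1/(2K)\}$ has measure $O(K)$ under $dr/(r\log r)$. It is a union of boundedly many intervals and points, so it is bounded for each $\omega$. Thus, for most $R$, the interval $[R/\lambda,\lambda R]$ avoids this set and $S_{2\lambda}$ avoids $Z$. Then $D_Z\asymp R$ on $S_\lambda$, and $[\Lambda x]_{x,D_Z(x)}\lesssim\Lambda n(|x|)\le1$. This is (V2).

\paragraph{Step 2: Adding a sheet.} Write $Z=Z_0\cup\overline M$, where $Z_0$ has one sheet fewer. Enlarge $\fg$ so that Lemma~\ref{lem:zoom} applies to $M$, and take $\fg'$ and $W$ from that lemma. The induction hypothesis applies to $Z'=Z_0\cup W$. Let $V$ be $(Z',\fg',4\lambda,C')$-adapted with $C'\ge2$, and put $D'=D_{Z'}$. This function is $1$-Lipschitz, and $D'(x)\le|x|$ on $S_{4\lambda}$. By (V2), (V3) and (N2),
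\begin{equation}\label{eq:outer}
\|\alpha_x\|'_{B(x,D'(x)/C')}\lesssim1\qquad\text{for }x\in S_{2\lambda}.
\end{equation}

Fix a small constant $\kappa\le1/(144C')$. For each $\ell\in\{\eps,2\eps,4\eps,\dots\}$, take a maximal $(\ell/4)$-separated subset of $\{x\in M\cap S_{2\lambda}:\ell\le\kappa D'(x)\}$. This gives finitely many pairs $(x_i,\ell_i)$, which we list in non-decreasing order of $\ell_i$. Write $D_i=D'(x_i)$, $N_i=N_{x_i}$, $J_i=J_{x_i}$ and $\nu_i=N_i\nabla V(x_i)$. Since $D_i>\eps$, we have $D_i\le\dist(x_i,W)$. By \eqref{eq:outer} and Lemma~\ref{lem:zoom}(iii), there are $\theta_i$ with
\begin{equation}\label{eq:inner}
|\nu_i|\lesssim D_i,\qquad|\theta_i|\lesssim\sqrt{D_i/\ell_i},\qquad\|\alpha_{x_i}-\nu_i+\theta_iJ_i\|_{B(x_i,144\ell_i)}\lesssim1 .
\end{equation}
Apply Lemma~\ref{lem:zoom}(iv) to $\alpha_{x_i}$ on $B(x_i,\kappa D_i)$, and to the field in \eqref{eq:inner} on $B(x_i,\ell_i)$. Both fields have length $O(\Lambda R)$ at $x_i$, so both rates are $O(\Lambda)$. Their difference is $\theta_i$, and hence
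\begin{equation}\label{eq:theta}
|\theta_i|\lesssim\Lambda .
\end{equation}

We glue the local corrections with a Whitney-type partition of unity. Let $\psi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. Put
\begin{gather*}
\psi_i(w)=\psi(|w-x_i|^2/\ell_i^2),\qquad\varphi_i=\psi_i\prod_{j<i}(1-\psi_j),\\
U_i=-\ip{\nu_i}{J_i}+\frac{\theta_i}2|N_iJ_i|^2,\qquad\widetilde V=V+\sum_i\varphi_iU_i .
\end{gather*}

We check (V1)--(V3) for $\widetilde V$ at a point $z\in S_\lambda$. Put $D=D'(z)$ and $t=\max\{\dist(z,M),\eps\}$, so that $D_Z(z)=\min\{t,D\}$. Let $B=B(z,D_Z(z)/4)$. If the support of $\psi_i$ meets $B$, then $|z-x_i|\le2\ell_i+D_Z(z)/4$. Therefore
\begin{equation}\label{eq:scales}
D/2\le D_i\le2D\qquad\text{and}\qquad t/3\le\ell_i\le2\kappa D .
\end{equation}

\paragraph{Step 3: Points far from the sheet.} Suppose that $t\ge\kappa D/100$. By \eqref{eq:scales}, boundedly many indices matter on $B$. Each has $\ell_i\asymp D$ and $|\theta_i|\lesssim1$. So the derivatives of $\widetilde V-V$ of order $j\le2$ are $O(D^{2-j})$ on $B$. Since $D_Z(z)\asymp D\lesssim R$, all three properties pass from $V$ to $\widetilde V$ by (N1) and (N2). In (V3) we use the field $\alpha_z+\nabla(\widetilde V-V)(z)$.

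\paragraph{Step 4: Comparing corrections near the sheet.} Suppose that $t<\kappa D/100$. A nearest point $x$ of $\overline M$ to $z$ then lies in $M\cap S_{2\lambda}$. The dyadic scale $\ell\in[4t,8t)$ satisfies $\ell\le\kappa D'(x)$. So some index $o$ has $\ell_o=\ell$ and $|x_o-x|\le\ell/4$, and then $\psi_o=1$ on $B$.

Let $I$ be the set of indices $i\le o$ such that the support of $\psi_i$ meets $B$. On $B$ we have $\sum_{i\in I}\varphi_i=1$, and all other $\varphi_i$ vanish. For $i\in I$, we have $\ell/24\le\ell_i\le\ell$ and $|x_i-x_o|\le3\ell$. Hence $|I|\lesssim1$, and the ball $B^*=B(x_o,3\ell)\supset B$ lies in each $B(x_i,144\ell_i)$.

Call a vector field $G$ \emph{small} if $[G(w)]_{w,\ell}\lesssim1$ for all $w\in B^*$. We record four facts, for $i,j\in I$.
\begin{enumerate}
\item The field $G_i=\nabla V-\nu_i+\theta_iJ_i$ is small. This follows from \eqref{eq:inner} and (V3) at $x_i$.
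\item A constant field $e$ with $|e|\lesssim\sqrt{\ell D}$ and $|N_oe|\lesssim\ell$ is small. Indeed, Lemma~\ref{lem:zoom}(ii) applies to its tangential part with $\theta=O(1)$, and (N1) handles both $\theta J_o$ and the normal part. In particular, $\theta_i(x_j-x_o)$ is small, by \eqref{eq:inner} and Lemma~\ref{lem:zoom}(i).
\item We have $|\nu_i-\nu_o|\lesssim\ell$. To see this, apply (N3) to $G_i-G_o$ at $x_i$. It gives
\[
|N_i\nu_o-\nu_i-\theta_oN_i(x_i-x_o)|\lesssim\ell .
\]
By Lemma~\ref{lem:zoom}(i) and \eqref{eq:inner}, both $N_i\nu_o-\nu_o$ and $\theta_oN_i(x_i-x_o)$ are $O(\ell)$.
\item The field $(\theta_i-\theta_o)J_j$ is small. This follows from facts 1--3, since it equals
\[
(G_i-G_o)+(\nu_i-\nu_o)+\theta_i(x_i-x_j)-\theta_o(x_o-x_j).
\]
\end{enumerate}

Put $Q=|N_oJ_o|^2/2$. Then $U_i-U_o=(\theta_i-\theta_o)Q+\Gamma_i$, where
\[
\Gamma_i=\ip{\nu_o-\nu_i}{J_i}+\ip{\nu_o}{x_i-x_o}+\frac{\theta_i}2\big(|N_iJ_i|^2-|N_oJ_o|^2\big).
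\]
On $B^*$, Lemma~\ref{lem:zoom}(i) gives $|N_iJ_i-N_oJ_o|\lesssim\ell^2/D$ and $|N_o(x_i-x_o)|\lesssim\ell^2/D$. With fact 3 and \eqref{eq:inner}, this shows that $|\Gamma_i|\lesssim\ell^2$ on $B^*$. As $\Gamma_i$ is a quadratic polynomial, also $|\nabla\Gamma_i|\lesssim\ell$ and $\|\nabla^2\Gamma_i\|\lesssim1$ there.

\paragraph{Step 5: Verifying the properties near the sheet.} On $B$,
\[
\widetilde V-V=U_o+\sum_{i\in I}\varphi_i\big((\theta_i-\theta_o)Q+\Gamma_i\big).
\]
By \eqref{eq:inner}, this function is $O(D^2)$ and its gradient is $O(D)$. Its Hessian is $O(1+\max_i|\theta_i|)$, which is $O(\Lambda)$ by \eqref{eq:theta}. This proves (V1).

Call a scalar function on $B$ a \emph{coefficient} if it is $O(1)$ and $O(1/\ell)$-Lipschitz. The cutoffs are radial, so $\nabla\varphi_i=\ell^{-2}\sum_{j\in I}c_{ij}J_j$ for some coefficients $c_{ij}$. With $T=J_o-N_oJ_o$, we obtain on $B$
\[
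\nabla\widetilde V=G_o+\sum_i\nabla(\varphi_i\Gamma_i)-\sum_i\varphi_i\theta_iT+\sum_i\varphi_i(\theta_i-\theta_o)J_o+\sum_{i,j}\frac{c_{ij}Q}{\ell^2}(\theta_i-\theta_o)J_j .
\]
Each of the four sums consists of boundedly many terms $c(w)\alpha(w)$, where $c$ is a coefficient and $\alpha\in\cA$ is small. For the first sum, use the coordinate vectors multiplied by $\ell$. For the second, use an orthonormal basis of $T_{x_o}M$ multiplied by $\theta_i\ell$, which is small by fact 2. For the last two, use fact 4.

Thus $\nabla\widetilde V=G_o+\sum_nc_n\alpha_n$ on $B$. Since $G_o$ is small and $D_Z(z)=t\asymp\ell$, property (V2) follows. For (V3), take the field $\alpha_z-\nu_o+\theta_oJ_o+\sum_nc_n(z)\alpha_n\in\cA$. At $w$, it differs from $\nabla\widetilde V$ by
\[
\big(\nabla V(w)-\alpha_z(w)\big)+\sum_n\big(c_n(w)-c_n(z)\big)\alpha_n(w).
\]
The first term is handled by (V3) for $V$. In the others, $|c_n(w)-c_n(z)|\lesssim|w-z|/\ell$, and $[\alpha_n(w)]_{w,|w-z|}\lesssim\ell/|w-z|$ by (N2). This completes the induction.
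\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Put $h_F=\log F/\log|w|$ where $|w|>2$ and $|w|^{a/2}\le F(w)\le|w|^{k+2}$, and put $h_F=0$ elsewhere. Take a gauge $\fg$ that controls $h_F$ and whose pieces satisfy \eqref{eq:proj}. Such pieces can be chosen definably in $\omega$. Indeed, on a cell where $F$ is $C^1$, the set where \eqref{eq:proj} fails is definable and has smaller dimension, so we can remove it and repeat.

Apply Lemma~\ref{lem:deriv} on $\R^d$ to the map and the pieces of $\fg$, and let $Z=W_0\cup\{0\}$. Let $V$ be $(Z,\fg,4,C)$-adapted. We take $R$ to be at least a large power of $P$. By Assumption~\ref{as:growth}, we then have $F=|w|^{h_F}\ge1$ and $h_F\ge a/2$ on a neighborhood of $S_4$.

Let $w\in S_4$. By (V2), $\nabla V(w)=q+e$ with $\fg_w(q)\lesssim1$ and $|e|\lesssim D_Z(w)$. If $\dist(w,Z)\ge\eps$, then $\fg_w(e)\lesssim1$ by Lemma~\ref{lem:deriv}, and we absorb $e$ into $q$. So we may assume that $|e|\lesssim\eps$ in all cases. For $v\in\cD(w)$, this gives $|\ip ve|\lesssim PR^k\eps\le1$. By \eqref{eq:proj} and (V1),
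\[
\ip vq=F(w)\Big(h_F(w)\frac{\ip wq}{|w|^2}+\log|w|\cdot Dh_F(w)q\Big)\ge F(w)\Big(\frac a2K\log R-C\log R\Big).
\]
The constants do not depend on $K$. For a large fixed $K$, it follows that $\ip v{\nabla V(w)}\ge\frac a4\Lambda F(w)$. By (V1), the function $V/\Lambda$ then has all four required properties. The claims about the set of barrier radii follow from the definition of ``most'', after replacing $\rho$ by a fixed power of itself.
\end{proof}

\section{Obtaining the Convergence Guarantees for AdaGrad-Norm}\label{app:conv}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
Let $V$ be given by Theorem~\ref{thm:barrier}. Take a smooth non-decreasing $\chi$ with $\chi=0$ on $(-\infty,1/4]$, $\chi(x)=x$ on $[1,3]$, and $\chi=4$ on $[5,\infty)$. Put $U=R\,\chi(V/R^2)$ on the shell $\{R/4\le|w|\le4R\}$. Extend it by $0$ inside the shell and by $4R$ outside. Then $U$ is smooth, its gradient and Hessian are $O(1)$, and $U(w_1)=0$.

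Put $\gamma=cR^{a-1}/P$ for a small constant $c$. On the shell $F\gtrsim R^a/P$. So Theorem~\ref{thm:barrier} gives, for $v\in\cD(w)$,
\begin{equation}\label{eq:U}
\ip{\nabla U}v\ge0\ \text{ everywhere},\qquad\ip{\nabla U}v\ge\gamma\ \text{ if }R\le U\le3R,\qquad|v|\ge\gamma\ \text{ on the shell}.
\end{equation}

\paragraph{Step 1: Bounding the bias.} Since $b_t+\tilde b_t\ge|g_t|+s_t$,
\[
|\eta_t-\tilde\eta_t|\,|g_t|=\frac{\eta|g_t|\,\big|s_t^2-|g_t|^2\big|}{b_t\tilde b_t(b_t+\tilde b_t)}\le\eta\sqrt{X_t}\,\frac{\big|s_t-|g_t|\big|}{\tilde b_t}.
\]
By Cauchy--Schwarz, the conditional mean of this quantity is at most $\sqrt2\,\eta(s_t/\tilde b_t)\sqrt{\E_tX_t}$. If $\nabla U(w_t)\ne0$, then $w_t$ lies in the shell, and $\E_t|g_t|\ge|v_t|\ge\gamma$. Assumption~\ref{as:noise} then gives
\[
s_t\lesssim P^2\,\E_t|g_t|=P^2\,\E_t\big[b_t\sqrt{X_t}\big]\le P^2\,\tilde b_t\sqrt{\E_tX_t}.
\]
Hence $\E_t[|\eta_t-\tilde\eta_t||g_t|]\lesssim P^3\,\E_tX_t$ whenever $\nabla U(w_t)\neq0$.

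Let $A=CP^3$ with $C$ large. Put $u_t=U(w_t)/A$, $\xi_t=u_{t+1}-u_t$ and $H=R/A$. Taylor's formula and \eqref{eq:steps} give
\begin{equation}\label{eq:drift}
|\xi_t|\le\sqrt{X_t},\qquad\E_t\xi_t\le-\frac{\tilde\eta_t}A\ip{\nabla U(w_t)}{v_t}+\E_tX_t .
\end{equation}
Let $S=P(5R)^k$. Choose a fixed power $B$ of $R$ with $B\ge\max\{S,e^4\}$ and $\sqrt B\ge2AS^2/(\eta\gamma)$. If $m_1$ is large, then $H\ge16\log(B/b_0)+8$. Let $\sigma$ be the first time at which $b_\sigma\ge B$.

\paragraph{Step 2: Up to time $\sigma$.} We have $e^{-x}\le1-x/2$ on $[0,1]$ and $e^y\le1+y+y^2$ on $[-1,1]$. By \eqref{eq:U} and \eqref{eq:drift},
\[
\E_te^{\xi_t/4-X_t}\le1+\Big(\frac14+\frac1{16}-\frac{e^{-1/4}}2\Big)\E_tX_t\le1 .
\]
By Ville's inequality, with probability at least $1-e^{-H/8}$ we have $u_{t+1}\le H/2+4\sum_{s\le t}X_s$ for all $t$. By \eqref{eq:steps}, $\sum_{s\le\sigma}X_s\le2\log(B/b_0)+1$. On this event, therefore, $u_t\le H$ for all $t\le\sigma+1$. This covers all $t$ if $\sigma=\infty$.

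\paragraph{Step 3: After time $\sigma$.} Condition on the history up to a finite $\sigma$ with $u_{\sigma+1}\le H$. Let $\tau$ be the first $t>\sigma$ with $u_t\ge3H$, and put
\[
Y_t=\min\big\{1,\ b_{t-1}^{(u_t-3H)/4}\big\}.
\]
Fix $t$ with $\sigma<t<\tau$, and write $b=b_{t-1}$ and $\mu=\frac14\log b\ge1$. Since $b_t\ge b$, we have $Y_{t+1}\le Y_te^{\mu\xi_t}$. Also $\mu+\mu^2e^\mu/2\le e^{2\mu}=\sqrt b$, so \eqref{eq:drift} gives
\[
\E_te^{\mu\xi_t}\le1-\frac{\tilde\eta_t}A\ip{\nabla U(w_t)}{v_t}+\sqrt b\,\E_tX_t .
\]
Here $|w_t|\le4R$. Thus $s_t\le S$, $\E_tX_t\le S^2/b^2$ and $\tilde\eta_t\ge\eta/(2b)$.

If $u_t\ge H$, the right side is at most $1$, by \eqref{eq:U} and the choice of $B$. If $u_t<H$, then $Y_t\le b^{-H/2}$. In both cases,
\[
\E_tY_{t+1}-Y_t\le b^{(1-H)/2}\,\E_tX_t\le B^{(5-H)/2}\,\E_t\big[b_{t-1}^{-2}-b_t^{-2}\big],
\]
where we used $X_t/b_{t-1}^2=b_{t-1}^{-2}-b_t^{-2}$. The last terms telescope in expectation, and $Y_\tau=1$. So the conditional probability that $\tau<\infty$ is at most $B^{-H/2}+B^{(1-H)/2}\le2e^{-H/8}$. Finally, $|w_t|\ge4R$ would force $u_t=4H$. The lemma follows.
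\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Choose a barrier radius $R\in[\rho^{j},\rho^{jm_0}]$, where $j\ge m_1$ is a large constant. Then $3\exp(-R/(CP^3))\le e^{-\rho}$ and $4R\le\rho^{jm_0+2}$. Apply Lemma~\ref{lem:cross}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We use the summation by parts that is standard for bounded objectives; see \cite{KLC22}. Put
\[
R_*=\sup_t|w_t|,\qquad L_*=P(1+R_*)^k,\qquad\Delta_*=\sup_tF(w_t)-\inf F .
\]
The descent lemma on $B(0,R_*)$ gives, on every sample path with $R_*<\infty$,
\[
\sum_{t\le T}\ip{\nabla F(w_t)}{g_t}\le\sum_{t\le T}\frac{b_t}\eta\big(F(w_t)-F(w_{t+1})\big)+\frac{\eta L_*}2\sum_{t\le T}\frac{|g_t|^2}{b_t}\le\Big(\frac{\Delta_*}\eta+\eta L_*\Big)b_T .
\]
The second inequality uses that $b_t$ is non-decreasing and that $|g_t|^2/b_t\le2(b_t-b_{t-1})$. By (a) and Assumption~\ref{as:growth}, the $L^2$ norm $\zeta$ of $\Delta_*/\eta+\eta L_*$ is at most a fixed power of $P$. Take expectations and apply Cauchy--Schwarz:
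\[
\Sigma:=\E\sum_{t\le T}|\nabla F(w_t)|^2\le\zeta\Big(b_0^2+\sum_{t\le T}\E s_t^2\Big)^{1/2}.
\]
By (a) again, $\E s_t^2$ is at most a fixed power of $P$. This proves the first bound. Under \eqref{eq:affine}, we have $\sum_{t\le T}\E s_t^2\le\sigma_0^2T+(1+\sigma_1^2)\Sigma$. Solving the quadratic inequality gives $\Sigma\le(1+\sigma_1^2)\zeta^2+\zeta(b_0+\sigma_0\sqrt T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
By (a), the iterates are almost surely bounded. It suffices to argue on the event that they stay in a given ball. Set $g_t=v_t=0$ from the first exit time on. Then $|g_t|\le G$ for a deterministic $G$.

Suppose first that $b_t$ stays bounded. The conditional Borel--Cantelli lemma gives $\sum_ts_t^2<\infty$, so $v_t\to0$. Since $\cD$ has closed graph, every limit point is critical. The steps tend to zero, so the limit set is connected. As $F$ has finitely many critical values, $F(w_t)$ converges.

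Now suppose that $b_t\to\infty$. Then $\eta_t\to0$, and $\sum_t\eta_t=\infty$ because $b_t=O(\sqrt t)$. We use the following pathwise result of \cite[Proposition~1.3, Theorem~3.6, Proposition~3.27]{BHS05}. Let $F$ decrease along the solutions of $\dot w\in-\cD(w)$, strictly off the critical set, and have finitely many critical values. Then the conclusion of (c) holds for every bounded sequence with such step sizes, provided that, for every $L>0$,
\begin{equation}\label{eq:window}
\lim_{i\to\infty}\ \sup\Big\{\Big|\sum_{t=i}^j\eta_t(g_t-v_t)\Big|:\ \sum_{t=i}^j\eta_t\le L\Big\}=0 .
\end{equation}
The required decrease follows from the chain rule, so only \eqref{eq:window} remains.

Replacing $\eta_t$ by $\eta/b_{t-1}$ changes the first sum by at most $2G\eta/b_{i-1}$, which tends to zero. For $n\ge1$, let $I_n=\{t:n\le b_{t-1}<n+1\}$, and define the martingale
\[
M^n_j=\sum_{t\in I_n,\,t\le j}\frac{\eta}{b_{t-1}}(g_t-v_t).
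\]
The variables $Z_t=|g_t|^2\mathbf 1\{t\in I_n\}$ sum to at most $2n+1+G^2$. The quadratic variation of $M^n$ is at most $2\eta^2n^{-2}\sum_t(Z_t+\E_tZ_t)$, and $\E(\sum_t\E_tZ_t)^2\le4\E(\sum_tZ_t)^2$ by the dual Doob inequality. The Burkholder--Davis--Gundy inequality therefore gives $\E\sup_j|M^n_j|^4=O(n^{-2})$. This is summable, so $\sup_j|M^n_j|\to0$ almost surely. Finally, $b_t-b_{t-1}\le G^2\eta_t/\eta$, so each window in \eqref{eq:window} meets boundedly many of the intervals $I_n$. This proves \eqref{eq:window}.
\end{proof}

\section{Constructing the Counterexamples}\label{app:limits}

\begin{proof}[Proof of Theorem~\ref{thm:limits}(a)]
Take $\eta=1$ and write $w=(x,y)$. Coordinate-wise AdaGrad applies \eqref{eq:alg} to each coordinate separately, with accumulators $b_x$ and $b_y$. A step $\Delta$ in one coordinate, with partial derivative $g$, has $|\Delta|\le1$. It increases that accumulator by an amount between $|g\Delta|/2$ and $|g\Delta|$.

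\paragraph{Step 1: A discontinuous objective.} Let $s$ be a large constant, and put $Q=s^9$ and $\delta=s^{-5}$. For slopes $p_1\in[\delta,2\delta]$, $p_2\in[4\delta,5\delta]$ and $p_3\in[s,2s]$, define
\[
F_0=\begin{cases}
Qx^4&\text{on sector I: }\ x>0,\ p_1<y/x<p_2,\\
(3sx-y)^4&\text{on sector II: }\ x>0,\ p_2<y/x<p_3,\\
(x+3\delta y)^4&\text{on sector III: }\ y>0,\ -p_1<x/y<1/p_3.
\end{cases}
\]
These sectors fill a right angle. Extend $F_0$ to the plane, minus twelve rays, by quarter turns. The algorithm commutes with quarter turns, which exchange the two accumulators.

Suppose that a phase starts in sector I with $x=X$ sufficiently large in terms of $s$, and with
\[
\delta X\le y\le3\delta X,\qquad b_x\le b_y\asymp Q(X/s)^4 .
\]
This holds initially for $w_1=(X,3\delta X)$ and $b_0=Q(X/s)^4$. In the following three estimates, the constants do not depend on $s$.
\begin{itemize}
\item In sector I only $x$ moves. It falls to a value in $[X/6,\,4X/5]$, and afterwards $b_x\asymp QX^4$.
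\item In sector II, $y$ rises by at most $3sX$. So $b_y$ grows by $O(s^4X^4)$, which is $O(b_y/s)$. Each step has $|\Delta x|/\Delta y=3s\,b_y/b_x=O(s^{-3})$. Thus $x$ changes by $O(X/s^2)$, $b_x$ grows by $O(s^2X^4)$, and the iterate exits with $y\asymp sX$.
\item In sector III, $x$ falls by $O(X)$, so $b_x$ grows by $O(X^4)$. Each step has $|\Delta y|/|\Delta x|=3\delta\,b_x/b_y=O(1/s)$. Thus $y$ changes by $O(X/s)$, and $b_y$ grows by $O(X^4)$.
\end{itemize}
After a quarter turn, the next phase starts with $X'\asymp sX$. The new $b_y$ is the old $b_x$, which has order $QX^4\asymp Q(X'/s)^4$. For large $s$, the constants in these two relations do not depend on those assumed at the start of the phase. So the phases repeat forever, and their initial values satisfy $X_{n+1}\ge3X_n$.

From now on, constants may depend on $s$. In phase $n$, the coordinate that moves most has a partial derivative of size at least $cX_n^3$ and an accumulator at most $CX_n^4$. With the ratios above, every step increases the polar angle by at least $cX_n^{-2}$. In particular, every phase ends.

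\paragraph{Step 2: Keeping away from the rays.} We choose the three slopes by nested intervals of angles. Suppose that the iterate approaches a ray in phase $n$, and that the current interval for this ray is $I$. Continue the trajectory across $I$ with the formula of the current sector. The angles of the iterates cut $I$ into parts, one of which has length at least $\min\{|I|/2,\,cX_n^{-2}\}$. Replace $I$ by the closed middle third of that part.

The trajectory through this crossing is the same for every ray in the new interval. Its angular distance from such a ray is at least the new length. Since $X_{n+1}^2\ge9X_n^2$, induction shows that this length is at least $c'X_n^{-2}$. For the limiting slopes, every iterate is therefore at distance at least $c''/|w_t|$ from all twelve rays.

\paragraph{Step 3: Smoothing.} Within distance $c''/(2|w|)$ of each ray, replace $F_0$ by a convex combination of the two adjacent formulas, using a $C^2$ semialgebraic cutoff. Cut it off near the origin as well. The result $F$ is $C^2$ and semialgebraic, so its derivatives grow polynomially, and $F\ge c|w|^4-C$. The trajectory is unchanged, and $|\nabla F(w_t)|\ge c|w_t|^3\to\infty$.
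\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}(b)]
Use cylindrical coordinates $(r,\phi,z)$. Run \eqref{eq:alg} with $\eta=b_0=1$, starting from $r=2$ and $z=1$, on the gradient of the multi-valued function
\[
-\phi+(r-3)_+^3+(1+z^2)^{-1}.
\]
Steps have length at most $1$. With $f_t=3\eta_t(r_t-3)_+^2\le1$, we have $r_{t+1}^2=(r_t-f_t)^2+\eta_t^2/r_t^2$. So $r_t$ increases when $r_t\le3$ and decreases when $r_t\ge4$, which gives $2\le r_t\le5$. The gradient norm thus lies in $[1/5,13]$, and $\eta_t\asymp t^{-1/2}$. Moreover $z_{t+1}-z_t\ge\eta_t/(2z_t^3)$, so $z_t^4\gtrsim\sqrt t$.

Put $\delta(z)=c(1+z^2)^{-5}$. Then $\delta(z_t)\lesssim c\,t^{-5/4}$, so $\sum_t\delta(z_t)<1$ for small $c$. Hence some angle $\phi_0$ is farther than $\delta(z_t)$ from $\phi_t$, modulo $2\pi$, for every $t$. Make $-\phi$ periodic by adding a rise of $2\pi$ in the window $|\phi-\phi_0|\le\delta(z)$. For the rise, use a fixed $C^2$ piecewise polynomial function of $(\phi-\phi_0)/\delta(z)$. Multiply this periodic term by a $C^2$ semialgebraic cutoff that vanishes near the axis and equals $1$ for $r\ge1$.

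The resulting $F$ is bounded below and has polynomially growing derivatives. It is definable in $\R_{\mathrm{an},\exp}$ \cite{DM96}. Its gradient at every iterate is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}(c)]
We hide the growth of $F$ between the iterates, as in \cite{PB24}. Put $w_1=1$, $w_{t+1}=w_t+(1+t)^{-1/2}$ and $h_t=\frac13(1+t)^{-1/2}$. Let $\psi$ be smooth and supported in $[-1,1]$, with $\psi'(0)=1$. Define
\[
F(w)=w^2-\sum_t(2w_t+1)\,h_t\,\psi\big((w-w_t)/h_t\big).
\]
The summands have disjoint supports, and $w_t\asymp\sqrt t$. So $F=w^2+O(1)$, $F'=O(1+|w|)$ and $F''=O(1+w^2)$. Also $F'(w_t)=-1$ for all $t$. Hence $(w_t)$ is the trajectory of \eqref{eq:alg} with $\eta=b_0=1$.
\end{proof}

\end{document}
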